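# Logarithmic Rates for Untruncated Greedy Learning with Kernel Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the orthogonal greedy algorithm (OGA) with a sample dependent kernel dictionary, Xu, Lin, Fang, and Li (2016) obtained the prediction rate $\sqrt{\log n/n}$ under an $l_1$ approximation condition. Their estimator is a sparse kernel expansion truncated to the range of the response. We determine what can be proved for the expansion itself. Assume the $l_1$ condition, bounded responses, and a bounded kernel whose sections have $L^2$ norms bounded away from zero. Then the worst-case risk of the untruncated OGA, under the best possible termination, is of exact order $(\log n)^{-2}$. The lower bound holds with high probability at all iterations simultaneously. Almost surely, one fixed univariate problem attains it up to a power of $\log\log n$, and another, with a $C^\infty$ kernel, admits no polynomial rate. For the Gaussian kernel we prove an inverse polylogarithmic lower bound, using $n$-dependent designs of dimension $O(\log n)$ and unrestricted diameter.

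**Key words and phrases:** Early stopping; Gaussian kernel; Greedy algorithms; Lower bounds; Nonparametric regression; Truncation

## 1 Introduction

Greedy methods are attractive for large regression problems because they return a short model at a moderate cost. Let $z=\{(y_i,x_i)\}_{i=1}^n$ be an independent sample from
$$Y=f^*(X)+\varepsilon,$$
where $X$ has law $\rho$ and the centered noise $\varepsilon$ is independent of $X$. Given a kernel $K$, the sections $K_{x_i}=K(x_i,\cdot)$ form the sample dependent kernel dictionary (SDKD). After $k$ steps, the orthogonal greedy algorithm (OGA) returns a least squares combination $f_k$ of $k$ sections. The quality of a predictor $f$ is measured by $\mathcal L(f)=\|f-f^*\|_\rho^2$, where $\|\cdot\|_\rho$ is the $L^2(\rho)$ norm.

Building on Barron et al. (2008), Xu et al. (2016) proposed to terminate after $k^*\asymp\sqrt{n/\log n}$ steps. For $|Y|\le M$ and a target that is well approximated with bounded $l_1$ norm, their Theorem 2 gives
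$$E\,\mathcal L(T_Mf_{k^*})=O\big(\sqrt{\log n/n}\big),\tag{1}$$
where $T_M$ truncates values to $[-M,M]$. They also stress the interpretive value of the sparse model. That model, however, is $f_{k^*}$, whereas (1) concerns $T_Mf_{k^*}$. It is natural to ask whether (1) can be strengthened to cover the model itself, perhaps with a different termination rule.

Earlier work does not settle this. Ing and Lai (2011) analyze untruncated OGA under conditions on the covariance of the regressors, which a kernel dictionary need not satisfy. For a prescribed set of regressors, Sancetta (2016, Theorem 1) states a polynomial rate that involves neither truncation nor an eigenvalue condition. On the negative side, least squares on a prescribed space can be unstable under random design; see Györfi et al. (2002, Chapter 10), Cohen, Davenport, and Leviatan (2013), and Mourtada, Vaškevičius, and Zhivotovskiy (2021). But OGA chooses its own spaces, and a termination rule might stop before an unstable one is reached.

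The closest result known to us is Proposition 1 of Siegel and Xu (2022), where the third OGA iterate has an arbitrarily large $l_1$ norm. In that example the first iterate is already accurate, so early termination removes the difficulty. A lower bound for all termination rules requires more. The instability must appear before the signal is fitted, and it must last until the end of the run.

In this paper, we construct such examples and prove a matching upper bound. For bounded nondegenerate kernels, and under the $l_1$ condition behind (1), the best worst-case rate without truncation is exactly $(\log n)^{-2}$. It is attained within $O(\log n)$ steps. Thus the sample size needed for accuracy $\epsilon$ is polynomial in $1/\epsilon$ with truncation and $\exp\{\Theta(\epsilon^{-1/2})\}$ without it. In particular, the rate stated by Sancetta has no analogue for a general SDKD.

Section 2 states the results, Section 3 explains the examples, and Section 4 lists the remaining questions. All proofs are in the Appendix.

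## 2 Termination without Truncation

### 2.1 The OGA Framework

Let $|Y|\le M$ and let $X$ take values in a compact set $\mathcal X\subset\mathbb R^p$. The kernel is continuous, symmetric, and nonnegative definite, with reproducing kernel Hilbert space $\mathcal H$. A *problem* is a choice of $\mathcal X$, $K$, and the law of $(Y,X)$. Put
$$\langle f,g\rangle_n=\frac1n\sum_{i=1}^nf(x_i)g(x_i),\qquad D_z^*=\{K_{x_i}/\|K_{x_i}\|_n:1\le i\le n\},$$
and regard $\mathbf y=(y_1,\dots,y_n)$ as a function on the sample. Elements of $D_z^*$ are called atoms. For $h\in\operatorname{span}D_z^*$, let $\|h\|_{l_1}$ be the least absolute sum of coefficients in an expansion of $h$ in atoms.

**Algorithm 1** (OGA). Set $f_0=0$. For $k=0,1,\dots$, do the following.

**a** Compute $\mathbf r_k=\mathbf y-f_k$ and $c_k=\max_{g\in D_z^*}|\langle\mathbf r_k,g\rangle_n|$.

**b** If $c_k=0$, put $f_{k+1}=f_k$. Otherwise choose a maximizer $g_{k+1}$, and let $f_{k+1}$ minimize $\|\mathbf y-f\|_n$ over $\operatorname{span}\{g_1,\dots,g_{k+1}\}$.

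We call $|\langle\mathbf r_k,g\rangle_n|$ the *score* of $g$. The selected atoms are linearly independent on the sample, so $f_k$ is well defined on all of $\mathcal X$. Ties may be broken by any rule. We use two conditions.

**A1** $K(x,x)\le1$ and $\|K_x\|_\rho\ge\gamma>0$ for all $x\in\mathcal X$.

**A2** With probability at least $1-n^{-2}$, some $h\in\operatorname{span}D_z^*$ satisfies $\|h\|_{l_1}\le B$ and $\|f^*-h\|_\infty\le Bn^{-r}$, where $r>1/2$.

After rescaling $K$, Condition A1 holds for some $\gamma$ whenever $\rho$ has full support and $K(x,x)>0$ everywhere. Condition A2 is the assumption behind (1), namely Condition C3 of Xu et al. (2016), with the exceptional probability made explicit.

### 2.2 Termination Strategy

Greedy selection limits the growth of the coefficients, however collinear the atoms are.

**Proposition 1.** *If $c_0,\dots,c_{k-1}\ge\tau>0$, then $\|f_k\|_{l_1}\le(2^k-1)M^2/\tau$.*

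This suggests combining a threshold on the score with a logarithmic cap on the number of steps:
$$\hat k=\min\Big\{k\ge0:\ c_k\le(\log n)^{-2}\ \text{ or }\ k=\lfloor\tfrac12\log n\rfloor\Big\}.\tag{2}$$
Thresholds on the score were used earlier by Xu, Lin, Zeng, and Xu (2014).

**Theorem 1.** *Suppose that A1 and A2 hold with $\gamma\ge1/\log n$, and that $n$ exceeds an absolute constant. Then*
$$E\,\mathcal L(f_{\hat k})\le\frac{C}{\gamma^2(\log n)^2},$$
*where $C$ depends only on $B$ and $M$.*

### 2.3 Convergence Rate

Our main result shows that no rule improves the order in Theorem 1, even a rule that knows $f^*$ and $\rho$.

**Theorem 2.** *There are absolute constants $c,C>0$ for which the following hold. Each problem below has $\mathcal X\subset[0,1]$, an absolutely continuous design with support $\mathcal X$, and noise uniform on $[-1,1]$. It satisfies A1, and A2 for all large $n$, with $M=3$, $\gamma=1/6$, $B=19$, and $r=2/3$.*

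*(a) For every large $n$, there is a problem for which, with probability at least $1-Cn^{-2}$,*
$$\min_{k\ge0}\mathcal L(f_k)\ge c(\log n)^{-2}.$$

*(b) There is a single problem for which, almost surely, for all large $n$,*
$$\min_{k\ge0}\mathcal L(f_k)\ge c(\log n)^{-2}(\log\log n)^{-10}.$$

*(c) There is a single problem, whose kernel extends to a $C^\infty$ nonnegative definite kernel on $[0,1]^2$, for which, almost surely, for all large $n$,*
$$\min_{k\ge0}\mathcal L(f_k)\ge\exp\{-C(\log\log n)^2\}.$$

Theorems 1 and 2(a) together give the exact rate.

**Corollary 1.** *Fix $M\ge3$, $B\ge19$, $0<\gamma\le1/6$, and $1/2<r\le2/3$. Let $\mathcal P_n$ be the class of problems that satisfy A1 and A2 at sample size $n$. Then*
$$\inf_{\tilde k}\ \sup_{\mathcal P_n}E\,\mathcal L(f_{\tilde k})\ \asymp\ \sup_{\mathcal P_n}E\min_{k\ge0}\mathcal L(f_k)\ \asymp\ (\log n)^{-2},$$
*where the infimum is over all data-dependent choices of the iteration.*

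**Remark 1.** These problems are not statistically hard. The rate (1) applies to those in (b) and (c). Moreover, all the targets satisfy $\|f^*\|_{\mathcal H}\le19$. Least squares over that ball therefore has risk $O(n^{-1/2})$ without truncation, by the usual Rademacher bound (Bartlett and Mendelson (2002)).

### 2.4 The Gaussian Kernel

The kernels in Theorem 2 are built for the purpose. Polynomial rates also fail, in the worst case, for the Gaussian kernel, which Xu et al. (2016) use in their numerical studies.

**Theorem 3.** *Let $K(x,x')=\exp(-|x-x'|^2/2)$. There are absolute constants $c,C,B>0$ such that, for every large $n$, there is a problem with the following properties.*

*(i) The design is supported on $O((\log n)^2)$ points of $\mathbb R^p$ with $p\le3\log n$, and the noise is uniform on $[-1,1]$.*

*(ii) We have $|Y|\le B+1$, A1 holds with $\gamma=c(\log n)^{-1/2}$, and A2 holds with $h=f^*$.*

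*(iii) With probability at least $1-C/\log n$, we have $\min_{k\ge0}\mathcal L(f_k)\ge c(\log n)^{-28}$.*

**Remark 2.** We do not bound the diameter of this design. Equivalently, the design may be placed in the unit ball if the bandwidth is small enough. On these problems, rule (2) has risk $O(1/\log n)$ by Theorem 1. After $k^*$ steps, OGA reproduces the mean response at every sampled point. The elementary bound for cell averages then gives $E\,\mathcal L(T_Mf_{k^*})=O((\log n)^2/n)$. So the truncated output has a nearly parametric risk, while every untruncated iterate has at least an inverse polylogarithmic error.

## 3 The Examples

### 3.1 A Greedy Chain

Let $\chi_1,\dots,\chi_\ell$ be orthonormal and let $1<q<2$. Take the response $\ell^{-1/2}\sum_j\chi_j$ and normalized versions of
$$U_1=\chi_1,\qquad U_j=\chi_j-q\chi_{j-1}\quad(2\le j\le\ell).$$
Once $U_1,\dots,U_d$ have been selected, the residual is $\ell^{-1/2}\sum_{j>d}\chi_j$. Its inner product is $\ell^{-1/2}$ with $U_{d+1}$ and $(1-q)\ell^{-1/2}$ with each later $U_j$. Hence OGA selects the atoms in order.

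The squared residual decreases only linearly, whereas the coefficient of $U_1$ grows like $q^d$. In particular, the base $2$ in Proposition 1 cannot be lowered. This type of ill-conditioning is familiar from Kahan's (1966) example for pivoted factorizations.

### 3.2 From Large Coefficients to Large Risk

Large coefficients need not harm prediction. We embed the chain in an SDKD so that they cancel on the sample but not at a *hidden* point, whose probability is below $1/n$. A chain of length $\ell\asymp\log n$ then creates a large error at the hidden point while a fixed fraction of its signal is still unfitted.

It remains to prevent later steps from repairing this error. In Theorem 2, a completed chain admits only one more atom, and adding it amplifies the noise. In Theorem 3, we use about $\log n$ chains at decreasing scales. Each is completed before its predecessor can be repaired, and an anti-concentration argument handles the last one.

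## 4 Concluding Remarks

Under A1 and A2, a polynomial guarantee for OGA cannot be transferred from the truncated predictor to the sparse expansion by any choice of termination. Such a guarantee needs either further assumptions or a change in the fitting step.

Two questions remain. The kernels in Theorem 2 are not universal. The rate (1) does not require universality, but a fixed example with a universal kernel would be of interest. Also, Theorem 3 does not cover the Gaussian kernel on a fixed domain with a fixed bandwidth, and its exponent $28$ has not been optimized.

## References

1. Barron A, Cohen A, Dahmen W, DeVore R. Approximation and learning by greedy algorithms. Ann Statist. 2008; 36:64–94.
2. Bartlett P, Mendelson S. Rademacher and Gaussian complexities: risk bounds and structural results. J Mach Learn Res. 2002; 3:463–482.
3. Cohen A, Davenport M, Leviatan D. On the stability and accuracy of least squares approximations. Found Comput Math. 2013; 13:819–834.
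4. Györfi L, Kohler M, Krzyżak A, Walk H. A Distribution-Free Theory of Nonparametric Regression. Springer; 2002.
5. Ing C, Lai T. A stepwise regression method and consistent model selection for high-dimensional sparse linear models. Statist Sinica. 2011; 21:1473–1513.
6. Kahan W. Numerical linear algebra. Canad Math Bull. 1966; 9:757–801.
7. Li Y, Siegel J. Entropy-based convergence rates of greedy algorithms. Math Models Methods Appl Sci. 2024. arXiv:2304.13332.
8. Mourtada J, Vaškevičius T, Zhivotovskiy N. Distribution-free robust linear regression. Math Stat Learn. 2021; 4:253–292.
9. Rudi A, Canas G, Rosasco L. On the sample complexity of subspace learning. Advances in Neural Information Processing Systems. 2013. Extended version, arXiv:1408.5032.
10. Sancetta A. Greedy algorithms for prediction. Bernoulli. 2016; 22:1227–1277.
11. Siegel J, Xu J. Optimal convergence rates for the orthogonal greedy algorithm. IEEE Trans Inform Theory. 2022; 68:3354–3361.
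12. Xu C, Lin S, Fang J, Li R. Prediction-based termination rule for greedy learning with massive data. Statist Sinica. 2016; 26:841–860.
13. Xu L, Lin S, Zeng J, Xu Z. Greedy metrics in orthogonal greedy learning. 2014. arXiv:1411.3553.

## Appendix: Proofs of the Theoretical Results

Throughout, $L=\log n$, $q=3/2$, and $n$ is large. We begin with four lemmas.

**Lemma 1.** *Assume A1 and $36L/n\le\gamma^2$. With probability at least $1-n^{-3}$,*
$$\|f\|_\rho^2\le2\|f\|_n^2+\frac{36L}{n}\|f\|_{\mathcal H}^2\quad\text{for all }f\in\mathcal H.$$

This follows from Lemma 3.6 of Rudi, Canas, and Rosasco (2013, extended version). Let $\Sigma$ and $\Sigma_n$ be the population and empirical second moment operators of a random vector in the unit ball of a separable Hilbert space. That lemma gives $\Sigma+\lambda I\preceq2(\Sigma_n+\lambda I)$ with probability at least $1-\delta$, provided $9n^{-1}\log(n/\delta)\le\lambda\le\|\Sigma\|$. We apply it to $K_X$, for which $\|\Sigma\|\ge\gamma^2$.

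**Lemma 2.** *Suppose that $K(x,x)\le1$, that every atom has $\mathcal H$-norm at most $R$, and that $\|h\|_{l_1}\le B$. Put $A_k=\|\mathbf r_k\|_n^2-\|\mathbf y-h\|_n^2$. Then $A_k\le2Bc_k$. If $k\ge1$ and $c_0,\dots,c_{k-1}>0$, then also $A_k\le4B^2R^2/k^2$.*

*Proof.* We use the recursion of Siegel and Xu (2022) and Li and Siegel (2024), with Bessel's inequality in place of their entropy estimate. The first claim follows from
$$\|\mathbf r_k\|_n^2=\langle\mathbf r_k,h\rangle_n+\langle\mathbf r_k,\mathbf y-h\rangle_n\le Bc_k+\tfrac12\|\mathbf r_k\|_n^2+\tfrac12\|\mathbf y-h\|_n^2.$$

For the second claim, assume $A_k>0$. Let $s_j$ be the empirical distance from $g_j$ to the span of its predecessors. Then $A_{j-1}-A_j=c_{j-1}^2/s_j^2\ge A_{j-1}^2/(4B^2s_j^2)$. Hence $A_k^{-1}\ge\sum_{j\le k}(4B^2s_j^2)^{-1}$.

Let $\varphi_1,\dots,\varphi_k$ be the Gram–Schmidt orthonormalization of $g_1,\dots,g_k$ in $\mathcal H$. Then $s_j\le R\|\varphi_j\|_n$ and $\sum_j\varphi_j(x)^2\le K(x,x)\le1$. Thus $\sum_js_j^2\le R^2$, and Cauchy–Schwarz gives $\sum_js_j^{-2}\ge k^2/R^2$. ∎

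The next lemma is a stable version of Section 3.1.

**Lemma 3.** *Let $\chi_1,\dots,\chi_\ell$ be orthonormal and let $\zeta\le1/10$. Suppose that $y=\sum_jW_j+\xi$ and that, for all $j$,*
$$\|E_j-\chi_j\|,\ \|W_j-\chi_j\|\le\zeta/\ell,\qquad|\langle\xi,E_j\rangle|,\ |\langle\xi,W_j\rangle|\le\zeta.$$
*Put $E_0=0$ and $U_j=E_j-qE_{j-1}$. For $0\le d\le\ell$, write the projection of $y$ on $\operatorname{span}\{U_1,\dots,U_d\}$ as $\sum_{j\le d}\beta_jE_j$, and let $\mathbf r$ be the residual. Then $\beta_j=1+O(\zeta)$, and the following hold with absolute constants.*

*(i) If $d<\ell$, then $\langle\mathbf r,U_{d+1}\rangle=1+O(\zeta)$. Every other $U_j$, and every $W_j/4$, has inner product with $\mathbf r$ at most $1/2+O(\zeta)$ in absolute value.*

*(ii) If $d=\ell$, all these inner products are $O(\zeta)$.*

*Proof.* Any inner product between $E_i$ or $W_i$ and $E_j$ or $W_j$ is within $3\zeta/\ell$ of $\delta_{ij}$. Hence $\langle y,E_j\rangle$ and $\langle y,W_j\rangle$ are $1+O(\zeta)$. The Gram matrix of $E_1,\dots,E_d$ is within $3\zeta$ of the identity in the maximum row sum norm, so $\beta_j=1+O(\zeta)$. Therefore $\langle\mathbf r,E_j\rangle$ and $\langle\mathbf r,W_j\rangle$ both equal $\mathbf 1\{j>d\}+O(\zeta)$. Since $1-q=-1/2$, the claims follow. ∎

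**Lemma 4.** *Let $\xi_1,\dots,\xi_N$ be independent, where $\xi_i$ is the mean of $n_i\ge2$ independent uniform variables on $[-1,1]$. Let $v\ne0$, and let $S\subset\mathbb R^N$ be a Borel set such that $\{\tau:x+\tau v\in S\}$ has measure at most $\lambda$ for every $x$. Then*
$$P(\xi\in S)\le C\lambda\Big(N\sum_in_iv_i^2\Big)^{1/2}.$$

*Proof.* The density $p_i$ of $\xi_i$ is Lipschitz, unimodal, and compactly supported. By Fourier inversion, $\max p_i\le C\sqrt{n_i}$, so $\int|p_i'|\le2C\sqrt{n_i}$. On each line $x+\tau v$, the joint density $p=\prod_ip_i$ is bounded by $\int|v\cdot\nabla p(x+\tau v)|\,d\tau$. Fubini's theorem gives
$$P(\xi\in S)\le\lambda\int|v\cdot\nabla p|\le2C\lambda\sum_i|v_i|\sqrt{n_i}.$$
Now apply Cauchy–Schwarz. ∎

### Proof of Proposition 1

Write $f_k=\sum_{j\le k}\beta_jg_j$ and $S_j=\sum_{i\ge j}|\beta_i|$. The residual $\mathbf r_{j-1}$ is orthogonal to $g_1,\dots,g_{j-1}$, and $g_j$ has the largest score. Hence
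$$c_{j-1}|\beta_j|\le|\langle\mathbf r_{j-1},f_k\rangle_n|+c_{j-1}S_{j+1}\le M^2+c_{j-1}S_{j+1}.$$
Thus $S_j\le2S_{j+1}+M^2/\tau$. Iterating from $S_{k+1}=0$ proves the claim. ∎

### Proof of Theorem 1

Let $\Omega$ be the event in Lemma 1. On $\Omega$ we have $\|K_x\|_n\ge\gamma/2$, so every atom has $\mathcal H$-norm at most $2/\gamma$. By Proposition 1, $\|f_{\hat k}\|_{l_1}\le M^2L^22^{L/2}$. Since $(\log2)/2<2/5$, it follows that $\|f_{\hat k}\|_{\mathcal H}\le Cn^{2/5}$ on $\Omega$.

Suppose that $\Omega$ and the event in A2 both occur, and put $\Delta=f_{\hat k}-h$. Then $\|\Delta\|_\infty\le\|\Delta\|_{\mathcal H}\le Cn^{2/5}$. Whichever clause of (2) stops the run, Lemma 2 gives $A_{\hat k}\le C(\gamma L)^{-2}$. With $G=n^{-1}\sum_i\varepsilon_iK_{x_i}$,
$$\|\Delta\|_n^2=A_{\hat k}+2\langle\mathbf y-h,\Delta\rangle_n\le C(\gamma L)^{-2}+Cn^{2/5}\big(\|G\|_{\mathcal H}+n^{-1/2}\big).$$
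By Lemma 1, $\mathcal L(f_{\hat k})\le4\|\Delta\|_n^2+CLn^{-1/5}$. Since $E\|G\|_{\mathcal H}\le Mn^{-1/2}$, this case contributes at most $C(\gamma L)^{-2}$ to the risk.

The event that $\Omega$ occurs and the event in A2 fails contributes $O(n^{4/5-2})$. Outside $\Omega$, we use
$$\|K_{x_i}\|_n\ge n^{-1/2}K(x_i,x_i)\ge n^{-1/2}\gamma^2.$$
This gives $\|f_{\hat k}\|_\infty\le Cn^{9/10}$, and a contribution $O(n^{9/5-3})$. ∎

### Proof of Theorem 2

Fix weights with $e^{-m^2}\le w_m\le1$ and $\sum_{m\ge1}w_m\le4$. Let $m(n)$ be the least $m$ with $q^{2^m}\ge n^{12}$. We construct a problem, depending only on the weights, for which
$$P\Big\{\min_k\mathcal L(f_k)\ge c\min(w_{m(n)},w_{m(n)+1})^5L^{-2}\Big\}\ge1-Cn^{-2}.\tag{3}$$
All constants and $o(1)$ terms are uniform in the weights.

**Step 1: The problem.** Let $\delta>0$ be a small absolute constant, fixed in Step 2. For block $m\ge1$, set
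$$\ell=2^m,\quad\kappa=\sqrt{w_m}/4,\quad\eta=q^{-\ell/2},\quad\pi=\delta w_m/\ell,\quad\theta=w_m\kappa/\ell.$$
We suppress the index $m$ when possible. Take mutually orthonormal vectors $o_1,o_2$ and, for each block, $e_0,\dots,e_\ell$. Put $o=(o_1-o_2)/4$. Block $m$ consists of the pairs $o\pm\kappa v$ for the following $v$.

| Type | $v$ | Mass of the pair |
|---|---|---|
| bulk | $b_j=e_j/4$, $1\le j\le\ell$ | $\pi$ |
| chain | $a_1=e_1+\eta e_0$; $\ a_j=e_j-qe_{j-1}$, $2\le j\le\ell$ | $\pi\ell^{-4}$ |
| hidden | $e_0$ | $\pi q^{-\ell/4}$ |

The two signs are equally likely. The blocks have total mass at most $12\delta$, and $o_1,o_2$ share the remainder equally.

Represent these vectors by disjoint closed intervals. Those of block $m$ are evenly spaced in $(2^{-m-1},2^{-m})$, with lengths and gaps of order $4^{-m}$. Those of $o_1,o_2$ lie in $(1/2,1)$. Let $\mathcal X$ be their union together with $0$, and spread each mass uniformly over its interval.

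Let $\phi$ map each interval to its vector, with $\phi(0)=o$. It is continuous because $\kappa\to0$ as $m\to\infty$. Define
$$K(x,x')=\langle\phi(x),\phi(x')\rangle,\qquad F_v=\langle v,\phi(\cdot)\rangle,\qquad f^*=2F_{o_1}+F_{o_2}+\sum_m\theta\sum_{j=1}^\ell F_{e_j}.$$
Each $F_{e_j}$ vanishes outside its own block. We have $K(x,x)\le1$ and $|f^*|\le2$. The values at $o_1,o_2$ alone give $\|K_x\|_\rho^2\ge1/32$, so A1 holds.

To verify A2, note that $\kappa F_{e_j}=2(F_{o+\kappa b_j}-F_{o-\kappa b_j})$. So the $m$th block term of $f^*$ is a combination of bulk sections with absolute coefficient sum $4w_m$. Its supremum norm is at most $w_m/\ell$.

Form $h$ by deleting from $f^*$ the blocks with $w_m/\ell<n^{-2/3}$. Then $\|f^*-h\|_\infty\le n^{-2/3}$. The function $h$ uses $O(n^{2/3})$ intervals, each of mass at least $\delta n^{-2/3}/2$. With probability at least $1-n^{-2}$ they are all sampled. In that case $\|h\|_{l_1}\le3+16$, since $\|K_x\|_n\le1$.

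**Step 2: The first two selections.** Outside an event of probability $O(e^{-cn})$, the frequencies of $o_1,o_2$ are $1/2+O(\delta)$ and their mean noises are $O(\delta)$. The scores in the first two steps are then within $O(\delta)$ of those for the uniform law on $\{o_1,o_2\}$.

For that law, the response is $(2,1)$ and the atoms have directions $(1,0)$, $(0,1)$, and $(1,-1)$. Their scores are proportional to $2,1,2^{-1/2}$ at the first step, and to $0,1,2^{-1/2}$ at the second. We fix $\delta$ so small that OGA selects $F_{o_1}$ and then $F_{o_2}$.

Consequently, on any block,
$$f_k=\mu_k+F_u,$$
where $u$ lies in the span of the vectors $v$ selected from that block. The constant $\mu_k$ is common to all blocks. It is a quarter of the difference between the values of $f_k$ at $o_1$ and $o_2$. Since $\|f_k\|_n\le3$, we have $|\mu_k|\le C$.

For $k\ge2$, the normal equations show that $F_u$ is the empirical projection of $\mathbf y-\mu_k$ on the span of the selected $F_v$. Also, the section $K_x$ at $o\pm\kappa v$ has score $\kappa|\langle\mathbf r_k,F_v\rangle_n|/\|K_x\|_n$.

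**Step 3: The order of selection.** From now on, consider only blocks $m(n)$ and $m(n)+1$. For them, $\ell\asymp L$ and $q^\ell\ge n^{12}$, while $\kappa,\pi,\theta\ge n^{-o(1)}$. With probability $1-O(n^{-2})$, neither hidden pair is sampled, and every other pair in these blocks has frequency $1+O(\ell^{-2})$ times its mass.

Let $\chi_j$ be the signed indicator of the $j$th bulk pair, normalized in $\|\cdot\|_n$. Put
$$\sigma=\kappa\sqrt\pi/4,\qquad W_j=F_{e_j}/\sigma,\qquad E_j=F_{e_j+q^{j-1}\eta e_0}/\sigma.$$
In the notation of Lemma 3, $F_{a_j}=\sigma U_j$ and $F_{b_j}=\sigma W_j/4$.

Away from the $j$th bulk pair, $F_{e_j}$ is nonzero on at most two chain pairs. Hence $\|W_j-\chi_j\|_n=O(\ell^{-2})$. On the sample, $F_{e_0}$ is nonzero only on the first chain pair, where it equals $\pm\kappa\eta$. Since $q^\ell\eta^2=1$, we also have $\|E_j-\chi_j\|_n=O(\ell^{-2})$.

On the block,
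$$\frac{\mathbf y-\mu_k}{\theta\sigma}=\sum_jW_j+\frac{\varepsilon+1/4-\mu_k}{\theta\sigma}.$$
Condition on the pair to which each observation belongs. The signs and the noises remain independent and symmetric. By Hoeffding's inequality, with probability $1-O(n^{-2})$,
$$|\langle\varepsilon,F\rangle_n|+|\langle1,F\rangle_n|\le CLn^{-1/2}\quad\text{for all }F\in\{E_j,W_j:j\le\ell\}.$$
Thus Lemma 3 applies with $\zeta=O(1/L)$, simultaneously for all $k\ge2$. All sampled sections in the block have norm $(1+o(1))\|F_o\|_n$, so normalization does not affect the comparison of scores.

By induction, the selections made in the block are $a_1,a_2,\dots,a_\ell$, up to sign and in this order. This holds whatever is selected in other blocks. Any further selection is linearly independent of these, and so completes a basis of $\operatorname{span}\{e_0,\dots,e_\ell\}$. We then call the block *full*.

**Step 4: Blocks that are not full.** Suppose that exactly $a_1,\dots,a_d$ have been selected. If $d<3\ell/4$, then $f_k=\mu_k$ on at least $\ell/4$ bulk pairs, where $f^*=1/4\pm\theta\kappa/4$. Hence
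$$\mathcal L(f_k)\ge\frac\ell4\,\pi\Big(\frac{\theta\kappa}4\Big)^2\ge cw_m^5L^{-2}.$$

In every state of the block, the hidden pair gives
$$\mathcal L(f_k)\ge\pi q^{-\ell/4}\kappa^2u_0^2,\qquad u_0=\langle u,e_0\rangle.\tag{4}$$
If $d\ge3\ell/4$, Lemma 3 yields $u_0=\theta\eta\sum_{j\le d}\beta_jq^{j-1}\ge\theta q^{\ell/4}/3$. Then (4) gives $\mathcal L(f_k)\ge n^{3-o(1)}$.

**Step 5: Two full blocks.** In each block, $F_{e_0},\dots,F_{e_\ell}$ are linearly independent on the sample. So their span contains a function $\psi$, determined by the design, with $\langle\psi,F_u\rangle_n=u_0$ for all $u\in\operatorname{span}\{e_0,\dots,e_\ell\}$. Taking $u=e_0$ shows that $\|\psi\|_n\ge1/\eta$.

The target has no $e_0$ component. Therefore, in a full block and with $\bar\psi=\psi/\|\psi\|_n$,
$$|u_0|\ge\eta^{-1}\,|\langle\bar\psi,\varepsilon+1/4-\mu_k\rangle_n|.\tag{5}$$
The functions $\bar\psi$ of the two blocks are empirically orthonormal. Choose a unit combination $\Psi$ of them, determined by the design, with $\langle\Psi,1\rangle_n=0$.

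Some $|\Psi(x_i)|$ is at least $1$, so the conditional density of $\langle\Psi,\varepsilon\rangle_n$ is at most $n/2$. Hence $|\langle\Psi,\varepsilon\rangle_n|\ge n^{-3}$ with probability at least $1-n^{-2}$. On this event, whenever both blocks are full, (5) gives $|u_0|\ge n^{-3}q^{\ell/2}/2$ in one of them, whatever the value of $\mu_k$. By (4),
$$\mathcal L(f_k)\ge\pi\kappa^2q^{3\ell/4}n^{-6}/4\ge n^{3-o(1)}.$$
Steps 4 and 5 cover every $k$, and (3) follows.

**Step 6: The weights.** For (a), take $w_{m(n)}=w_{m(n)+1}=1$ and $w_m=m^{-2}$ otherwise. For (b), take $w_m=m^{-2}$. For (c), take $w_m=e^{-m^2}$. Since $m(n)=O(\log\log n)$, the bounds follow from (3) and the Borel–Cantelli lemma.

For the smoothness in (c), extend $\phi-o$ to $[0,1]$ with disjointly supported smooth bumps, each equal to $1$ on one interval. On $[2^{-m-1},2^{-m}]$, its $j$th derivative is $O_j(e^{-m^2/2}4^{mj})$. This decays faster than every power of $2^{-m}$. Hence $\phi$ is $C^\infty$ on $[0,1]$, and $K$ is $C^\infty$ on $[0,1]^2$. ∎

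### Proof of Theorem 3

We first set the kernel to zero between different blocks. Step 5 removes this simplification.

**Step 1: The problem.** Put $t_m^2=2^{-m}L^{-2}$ for $1\le m\le J$, where $J$ is the largest index with $t_J^2\ge L^7n^{-1/2}$. For a block with scale $t=t_m$, let $\ell$ be the largest integer with
$$q^\ell t^2\le\sqrt n\,L^{-6}.\tag{6}$$
Then $J\asymp\ell\asymp L$ and $\ell+1\le3L$. Define
$$\alpha=\frac4t\log\Big(1+\frac{t^2}4\Big)=t+O(t^3),\qquad\alpha'=-\frac4t\log\Big(1-\frac{qt^2}4\Big)=qt+O(t^3).$$
The block consists of the following points of $\mathbb R^\ell$, where $e_1,\dots,e_\ell$ is the standard basis and $e_0=0$.

| Type | Point | Mass |
|---|---|---|
| anchor | $0$ | $\pi_0$ |
| bulk | $b_j=te_j/4$, $1\le j\le\ell$ | $\pi=L^{-5}$ |
| chain | $a_j=\alpha e_j-\alpha'e_{j-1}$, $1\le j\le\ell$ | $L^2/n$ |
| hidden | $x^\circ=e_1$ | $1/(nL^2)$ |

The common value $\pi_0\asymp1/L$ makes the total mass equal to one. Within the block, write $\omega=K_0$ and
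$$V_a(x)=\frac{K_a(x)}{\omega(a)}-\omega(x)=\omega(x)(e^{a\cdot x}-1).$$
Set
$$W_j=4V_{b_j},\qquad E_j=\sum_{i\le j}q^{j-i}V_{a_i},\qquad f^*=L^{-1}\omega+L^{-2}\sum_jW_j.$$
Summed over the blocks, $f^*$ is a combination of anchor and bulk sections with absolute coefficient sum $O(1)$. These points are all sampled with probability at least $1-n^{-2}$. Also, $\|K_x\|_\rho^2\ge\pi_0/e$ for all $x$. This proves (ii), and the same argument will apply in Step 5.

**Step 2: Values of the chain.** The functions $E_j,W_j$ vanish at the anchor. The choice of $\alpha,\alpha'$ makes the sum defining $E_j$ telescope on the bulk:
$$E_j(b_i)=\omega(b_i)\frac{t^2}4\delta_{ij},\qquad W_j(b_i)=(1+O(t^2))\frac{t^2}4\delta_{ij}.\tag{7}$$

Since $q\alpha-\alpha'=O(t^3)$, the vector $\sum_{i\le j}q^{j-i}a_i$ has norm $O(t+q^jt^3)$. At a chain point $x$, we have $|x|=O(t)$ and $e^{a_i\cdot x}-1=a_i\cdot x+O(t^4)$. Hence
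$$E_j(x)=O(t^2+q^jt^4),\qquad W_j(x)=O(t^2).\tag{8}$$

At the hidden point, $E_1(x^\circ)>0$, and for $j\ge2$,
$$E_j(x^\circ)=e^{-1/2}q^{j-2}\big[q(e^\alpha-1)+e^{-\alpha'}-1\big]=e^{-1/2}q^{j-2}\Big[\frac{q+q^2}2t^2+O(t^3)\Big]>0.\tag{9}$$
In particular, $E_\ell(x^\circ)\asymp\sqrt nL^{-6}$ by (6).

**Step 3: The path.** By Chernoff's inequality and a union bound, the design has the following properties with probability $1-O(1/L)$.

- No hidden point is sampled.
- Anchor and bulk frequencies are $1+O(L^{-2})$ times their masses.
- Chain frequencies are within a factor of two of their masses.

OGA is unchanged if each response is replaced by the mean response at its design point. Let $\bar\varepsilon$ be the noise averaged in this way, and let $\bar y=f^*+\bar\varepsilon$. There are $O(L^2)$ design points, so $E\|\bar\varepsilon\|_n^2=O(L^2/n)$. Thus $\|\bar\varepsilon\|_n\le L^{3/2}n^{-1/2}$ with probability $1-O(1/L)$. We work on these events.

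Restrict all functions to one block. Let $\chi_j$ be the empirically normalized indicator of $b_j$, and put $\sigma=t^2\sqrt\pi/4$. The chain points have total frequency $O(L^3/n)$, so (6)–(8) give
$$\|E_j/\sigma-\chi_j\|_n+\|W_j/\sigma-\chi_j\|_n=O(L^{-2}),\qquad\|L^2\bar\varepsilon/\sigma\|_n\le4/L.\tag{10}$$
Let $P$ be the empirical projection on the orthogonal complement of $\omega$. We have $\|\omega\|_n^2=(1+o(1))\pi_0$ and $\|P\chi_j-\chi_j\|_n=O(\sqrt{\pi/\pi_0})=O(L^{-2})$. So (10) also holds for $PE_j$, $PW_j$, and $P\bar\varepsilon$.

The first selection in the block is the anchor. Indeed, $\|L\bar y-\omega\|_n=O(\sigma L^{-1/2})$. Every other atom is a multiple of some $\omega+V_a$ with $\|PV_a\|_n\ge\sigma/5$ and $\|V_a\|_n=O(\sigma)$. The angle between $\bar y$ and $\omega$ is therefore less than half the angle between $\omega$ and any other atom.

After this selection, apply Lemma 3 to $PE_j/\sigma$, $PW_j/\sigma$, and $L^2P\bar y/\sigma$, with $\zeta=O(1/L)$. Since $\|\omega+V_a\|_n=(1+o(1))\sqrt{\pi_0}$, the block selects $a_1,\dots,a_\ell$ in order. Each has score $(1+o(1))\Lambda_m$ when its turn comes, where
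$$\Lambda_m=L^{-2}\sigma^2/\sqrt{\pi_0},\qquad\Lambda_{m+1}=\Lambda_m/4.$$

Call a block *open* until $a_\ell$ is selected, *complete* from then until its next selection, and *spent* afterwards. An open block has an atom with score at least $\Lambda_m/2$. This includes the initial state, where the anchor has score of order $L^{-3/2}$. In a complete block, every score is $o(\Lambda_m)$. Hence block $m<J$ cannot become spent while block $m+1$ is open.

Consider the first block that is not spent, if there is one. We see that at every iteration either block 1 is open, or some block is complete, or block $J$ is spent.

If block 1 is open, then by (7) the ratio $f_k/\omega$ takes the same value at $0$ and at $b_\ell$. The corresponding values of $f^*/\omega$ differ by at least $cL^{-4}$. Thus $\mathcal L(f_k)\ge c\pi L^{-8}=cL^{-13}$.

In a complete block, $f_k=\mu\omega+L^{-2}\sum_j\beta_jE_j$ with all $\beta_j\ge1/2$. Also, $|\mu|=|f_k(0)|=O(\sqrt L)$, because $\|f_k\|_n=O(1)$. By (9), $f_k(x^\circ)\ge c\sqrt nL^{-8}$. Thus $\mathcal L(f_k)\ge cL^{-18}$.

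**Step 4: The last block.** Condition only on a design with the three properties listed in Step 3. Let $\xi\in\mathbb R^{2\ell+1}$ be the vector of mean noises in block $J$. For every value of $\xi$, define an auxiliary OGA run on that block, started from the active set $\{0,a_1,\dots,a_\ell\}$ and with a fixed rule for ties. It has at most $\ell+1$ distinct iterates, which we denote by $H_0,\dots,H_\ell$.

Ties have probability zero, as shown in Step 5. So on the events of Step 3, these iterates include the actual fit on block $J$ at every time after its completion.

Let $v$ list the values of $E_\ell$ at the sampled points of the block. Since $E_\ell$ lies in the initial span, replacing $\xi$ by $\xi+\tau v$ changes no residual in the auxiliary run. It therefore changes no selection, and it replaces each $H_i$ by $H_i+\tau E_\ell$.

Put $\Gamma=\sqrt nL^{-13}$ and $S=\{\xi:\min_i|H_i(x^\circ)|\le\Gamma\}$. Then $S$ satisfies the hypothesis of Lemma 4 with
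$$\lambda=2\Gamma(\ell+1)/E_\ell(x^\circ)=O(L^{-6}).$$
In block $J$, we have $\|E_\ell\|_n\asymp\sigma\asymp L^{9/2}n^{-1/2}$. Lemma 4 gives
$$P(\xi\in S)\le CL^{-6}\sqrt{\ell n}\,\|E_\ell\|_n=O(1/L).$$
Outside this event, whenever block $J$ is spent, $\mathcal L(f_k)\ge c\Gamma^2/(nL^2)=cL^{-28}$. This proves (iii) for the block diagonal kernel.

**Step 5: Separating the blocks.** Embed the blocks in $\mathbb R^p$, with $p=1+\max_m\ell$, and translate block $m$ by $mD$ along the extra coordinate. Use the Gaussian kernel on the union. Keep the same masses and the same coefficients of $f^*$, and couple the samples for all $D$. As $D\to\infty$, the kernel and the target converge to their block diagonal versions.

The limiting kernel is strictly positive definite, so distinct atoms are linearly independent on the sample. Fix an active set with empirical projection $Q$, and distinct atoms $g,g'$ outside it. The quantities $\langle(I-Q)\mathbf y,g\rangle_n$ and $\langle(I-Q)\mathbf y,g\pm g'\rangle_n$ are nonconstant affine functions of the noise. Almost surely, none of these finitely many quantities vanishes. Every selection in the limiting run is therefore strict.

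It follows that, almost surely, the run makes the same selections for all large $D$, and its iterates converge at each support point. Hence $\min_k\mathcal L(f_k)$ converges almost surely to its block diagonal value. For a sufficiently large finite $D$, the bound in (iii) holds after halving $c$ and adding $1/L$ to the exceptional probability. ∎
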